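# A Short Proof of the Conjugate Gradient Theorem

Claude

*Autonomous unpublished manuscript*

*Let $A$ be a real symmetric positive definite matrix of order $n$. A short proof is given that, in exact arithmetic, the method of conjugate gradients solves $Ax=k$ in at most $n$ steps, with orthogonal residuals and conjugate directions. The induction assumes only that the residuals found so far are nonzero and orthogonal. The minimizing property of the estimates, the decrease of the error, and the version for a general nonsingular matrix are then deduced.*

## 1. Introduction

The main theorem of Hestenes and Stiefel¹ concerns a system $Ax=k$ of $n$ equations with a real symmetric positive definite matrix. It states that, in exact arithmetic, their method reaches the solution in at most $n$ steps, and that its residuals are orthogonal and its directions conjugate. To compare proofs of this theorem one needs a standard of simplicity. I use the following.

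(1) The proof should start from the formulas actually computed, and show that no denominator vanishes.

(2) The induction should carry as few relations as possible.

(3) No auxiliary construction, such as a Krylov space or a sequence of minimum problems, should be needed.

(4) The latest index should not require an argument of its own.

The proofs known to me are of two kinds. The first kind verifies the formulas by induction. The original proof carries four families of relations and divides the inductive step into six claims. Textbook proofs carry orthogonality and conjugacy together,² often along with identities between Krylov spaces,³ and treat the latest index separately. The second kind constructs a method by orthogonalization⁴ or by minimization⁵ and then identifies it with the given formulas.

The proof given here is simpler than these in the following respects.

(a) Orthogonality of the residuals is the only relation carried by the induction.

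(b) The inductive step consists of four one-line deductions. Each is, up to a scale factor, one of the conclusions of the theorem, so there is no lemma.

(c) The two scalar coefficients of the method disappear before the induction begins, and one calculation covers all earlier indices.

Section 3 recalls the method, and section 4 contains the whole proof. Sections 5 and 6 deduce the properties of the estimates and the nonsymmetric case, and section 7 gives an example. Rounding errors are not considered.

The results are classical, and so are the separate ingredients of the proof. Numbers prefixed by HS refer to the paper of Hestenes and Stiefel. The scaling used below is HS (9:5), which they proposed for computation, and the resulting sum formula is HS (5:2). The first two deductions correspond to HS (5:4a) and HS (5:4b), and the third is the calculation behind HS theorem 4:1. The closest later work is that of Ek and Forsgren.⁵ They also treat orthogonality of the residuals as basic, and they use the fact that a direction has the same scalar product with all residuals up to its own. They obtain this fact from minimum problems and derive the formulas from it. My contribution is the arrangement that closes these steps into a cycle on one hypothesis and makes the rest of the original argument unnecessary. I know of no earlier account that does this.

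---

¹ M. R. Hestenes and E. Stiefel, Methods of conjugate gradients for solving linear systems, J. Research NBS **49**, 409–436 (1952).

² R. Fletcher, *Practical Methods of Optimization*, 2nd ed., Wiley (1987), section 4.1.

³ L. N. Trefethen and D. Bau, *Numerical Linear Algebra*, SIAM (1997), theorem 38.1; J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed., Springer (2006), theorem 5.3.

⁴ S. Chewi, Lectures on optimization, arXiv:2605.07006 (2026), section 5.

⁵ D. Ek and A. Forsgren, An optimization derivation of the method of conjugate gradients, arXiv:2011.02337 (2020); see their equations (2.6) and (2.8).

---

## 2. Notation and Terminology

Vectors belong to $\mathbb R^n$, with scalar product $(x,y)$ and length $|x|$. The transpose of $A$ is $A^*$. Except in section 6, $A$ is *symmetric and positive definite*: $(x,Ay)=(Ax,y)$ for all $x,y$, and $(x,Ax)>0$ for $x\ne0$. Vectors $x,y$ are *conjugate* when $(x,Ay)=0$.

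The solution of $Ax=k$ is called $h$. An estimate $x$ has *residual* $k-Ax$, and the *error function* is
$$f(x)=(h-x,\,A(h-x)).$$
The symbol $\delta_{ji}$ is $1$ for $j=i$ and $0$ otherwise.

## 3. The Method of Conjugate Gradients

Choose any $x_0$ and put $p_0=r_0=k-Ax_0$. As long as $r_i\ne0$, step $i$ computes

$$a_i=\frac{|r_i|^2}{(p_i,Ap_i)},\qquad x_{i+1}=x_i+a_ip_i,\qquad r_{i+1}=r_i-a_iAp_i, \tag{3:1a}$$

$$b_i=\frac{|r_{i+1}|^2}{|r_i|^2},\qquad p_{i+1}=r_{i+1}+b_ip_i. \tag{3:1b}$$

By (3:1a), $r_i+Ax_i$ does not change with $i$. Hence $r_i=k-Ax_i$ throughout, and $r_m=0$ means $x_m=h$.

It will be shown that this happens for some $m\le n$. It will also follow that the coefficients can be written

$$a_i=\frac{(p_i,r_i)}{(p_i,Ap_i)},\qquad b_i=-\frac{(r_{i+1},Ap_i)}{(p_i,Ap_i)}, \tag{3:2}$$

and that both $f(x_i)$ and $|h-x_i|$ decrease strictly at every step.

## 4. Basic Relations and Termination

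The following statement is HS theorem 5:1, together with the termination that Hestenes and Stiefel obtain from their theorems 4:2 and 5:2.

**Theorem 4:1.** *Let $A$ be symmetric and positive definite, and let $k$ and $x_0$ be arbitrary. The routine (3:1) never divides by zero, and it stops with $r_m=0$ and $x_m=h$ for some $m\le n$. For $0\le i,j<m$,*

$$(r_i,r_j)=0\qquad(i\ne j), \tag{4:1a}$$

$$(p_i,Ap_j)=0\qquad(i\ne j), \tag{4:1b}$$

$$(p_i,r_j)=0\quad(i<j),\qquad (p_i,r_j)=|r_i|^2\quad(i\ge j), \tag{4:1c}$$

$$(r_i,Ap_i)=(p_i,Ap_i),\qquad (r_i,Ap_j)=0\quad(i\ne j,\ j+1). \tag{4:1d}$$

*Proof.* Put $q_{-1}=0$, and put $q_j=p_j/|r_j|^2$ when $r_j\neq0$. Substitution in (3:1) gives

$$q_j=q_{j-1}+\frac{r_j}{|r_j|^2},\qquad r_{j+1}=r_j-\frac{Aq_j}{(q_j,Aq_j)}. \tag{4:2}$$

If $r_0=0$, take $m=0$. Otherwise suppose that the routine has produced nonzero, mutually orthogonal residuals $r_0,\dots,r_i$, as it has for $i=0$.

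(i) Since $q_j=r_0/|r_0|^2+\dots+r_j/|r_j|^2$, we have for $j,l\le i$
$$(q_j,r_l)=1\quad(l\le j),\qquad (q_j,r_l)=0\quad(l>j).$$
In particular $q_i\ne0$, so $(q_i,Aq_i)>0$ and step $i$ can be performed.

(ii) For $j<i$, the vector $Aq_j$ is a multiple of $r_j-r_{j+1}$, whose scalar product with $q_i$ is $1-1=0$. Hence $(q_j,Aq_i)=(Aq_j,q_i)=0$.

(iii) By (i) and (ii), for every $j\le i$,
$$(q_j,r_{i+1})=(q_j,r_i)-\frac{(q_j,Aq_i)}{(q_i,Aq_i)}=\delta_{ji}-\delta_{ji}=0 .$$

(iv) For $j\le i$, the vector $r_j$ is a multiple of $q_j-q_{j-1}$. Hence $(r_j,r_{i+1})=0$.

Thus either $r_{i+1}=0$, or the supposition holds for $i+1$. Since $\mathbb R^n$ does not contain $n+1$ nonzero orthogonal vectors, $r_m=0$ for some $m\le n$.

Relations (4:1a), (4:1b) and (4:1c) are (iv), (ii) and (i), with the scale factors restored. Finally, (4:1d) follows from (4:1a), because $a_j(r_i,Ap_j)=(r_i,r_j-r_{j+1})$ and $|r_i|^2=a_i(p_i,Ap_i)$. ∎

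Since $r_m=p_m=0$, the relations also hold when an index equals $m$. The first formula in (3:2) follows from (4:1c). The second follows on dividing $a_i(r_{i+1},Ap_i)=-|r_{i+1}|^2$ by $a_i(p_i,Ap_i)=|r_i|^2$. Either choice of formulas therefore generates the same vectors.

For comparison, the shortest direct proof otherwise known to me assumes (4:1a) and (4:1b) together and expands

$$(r_{i+1},r_j)=(r_i,r_j)-a_i(Ap_i,\;p_j-b_{j-1}p_{j-1}),$$

$$(p_{i+1},Ap_j)=a_j^{-1}(r_{i+1},\;r_j-r_{j+1})+b_i(p_i,Ap_j),$$

with the term in $p_{-1}$ omitted when $j=0$. Each right side is shown to vanish by one argument for $j<i$ and by another, using the values of the coefficients, for $j=i$. Further arguments are then needed for $p_i\ne0$ and for (4:1c).

In the proof above, those last two facts form step (i), and they do the work of the induction. The new residual is tested against the directions rather than against the old residuals. As a result, no mixed product $(r_j,Ap_i)$ has to be evaluated during the induction.

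## 5. Properties of the Estimates

The next two theorems recover the main statements of HS theorems 6:1 and 6:3. Let $m$ be as in theorem 4:1, and let $V_i$ be the span of $p_0,\dots,p_{i-1}$, with $V_0=\{0\}$.

**Theorem 5:1.** *For $0\le i\le m$, the estimate $x_i$ is the unique minimum point of $f$ on $x_0+V_i$. The space $V_i$ is also the span of $r_0,Ar_0,\dots,A^{i-1}r_0$.*

*Proof.* By (3:1a), $x_i$ lies in $x_0+V_i$. For $z$ in $V_i$ we have $(z,r_i)=0$ by (4:1c), so
$$f(x_i+z)=f(x_i)-2(z,r_i)+(z,Az)=f(x_i)+(z,Az).$$
This proves the first statement.

By (3:1) and induction, $r_j$ and $p_j$ are combinations of $r_0,\dots,A^jr_0$. Thus $V_i$ lies in the span of the $i$ vectors listed. It has dimension $i$, because nonzero conjugate vectors are independent, and so it equals that span. ∎

**Theorem 5:2.** *Write $f_i=f(x_i)$. For $0\le i<m$,*

$$f_i-f_{i+1}=a_i|r_i|^2>0, \tag{5:1}$$

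$$|h-x_i|^2-|h-x_{i+1}|^2=(f_i+f_{i+1})\,\frac{|p_i|^2}{(p_i,Ap_i)}>0. \tag{5:2}$$

*Proof.* Put $c_j=a_j|r_j|^2=1/(q_j,Aq_j)$, so that $x_{j+1}-x_j=c_jq_j$. Since $x_m=h$ and the $q_j$ are conjugate,
$$h-x_i=\sum_{j=i}^{m-1}c_jq_j,\qquad f_i=\sum_{j=i}^{m-1}c_j .$$
The second equation gives (5:1). In the first, replace each $q_j$ by its sum from (i). The result, a form of HS (6:3), is the orthogonal expansion
$$h-x_i=\sum_{l=0}^{m-1}f_{\max(i,l)}\,\frac{r_l}{|r_l|^2}.$$
When $i$ increases by one, the coefficients with $l\le i$ fall from $f_i$ to $f_{i+1}$, and the others are unchanged. The squared length therefore falls by
$$(f_i^2-f_{i+1}^2)\sum_{l=0}^{i}\frac1{|r_l|^2}=(f_i+f_{i+1})\,c_i|q_i|^2 ,$$
which is (5:2). ∎

## 6. Extension to Nonsymmetric Systems

Now let $A$ be any real nonsingular matrix. The routine HS (3:8) starts from $r_0=k-Ax_0$ and $p_0=A^*r_0$, and while $r_i\ne0$ it computes

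$$a_i=\frac{|A^*r_i|^2}{|Ap_i|^2},\qquad x_{i+1}=x_i+a_ip_i,\qquad r_{i+1}=r_i-a_iAp_i, \tag{6:1a}$$

$$b_i=\frac{|A^*r_{i+1}|^2}{|A^*r_i|^2},\qquad p_{i+1}=A^*r_{i+1}+b_ip_i. \tag{6:1b}$$

**Theorem 6:1.** *For every real nonsingular $A$ and all $k$ and $x_0$, the routine (6:1) never divides by zero, and it reaches the solution of $Ax=k$ in at most $n$ steps.*

*Proof.* The vectors $x_i$, $A^*r_i$, $p_i$ are those produced by (3:1) for the system $A^*Ax=A^*k$, whose matrix is symmetric and positive definite. This system has the same solution as $Ax=k$, and $A^*r_i=0$ exactly when $r_i=0$. Theorem 4:1 now applies. ∎

## 7. Numerical Illustration

The first example of Hestenes and Stiefel has
$$A=\begin{pmatrix}1&2&-1&1\\2&5&0&2\\-1&0&6&0\\1&2&0&3\end{pmatrix},\qquad k=(0,2,-1,1),\qquad x_0=(1,0,0,0).$$
The recursion (4:2) gives the following vectors and scalar products.

| $j$ | $r_j$ | $q_j$ | $(q_j,r_0)$ | $(q_j,r_1)$ | $(q_j,r_2)$ | $(q_j,r_3)$ |
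|---|---|---|---|---|---|---|
| 0 | $(-1,0,0,0)$ | $(-1,0,0,0)$ | 1 | 0 | 0 | 0 |
| 1 | $(0,2,-1,1)$ | $(-1,\frac13,-\frac16,\frac16)$ | 1 | 1 | 0 | 0 |
| 2 | $(0,2,-1,-5)$ | $(-1,\frac25,-\frac15,0)$ | 1 | 1 | 1 | 0 |
| 3 | $(0,2,4,0)$ | $(-1,\frac12,0,0)$ | 1 | 1 | 1 | 1 |

Then $r_4=0$ and $x_4=x_0+q_0+36q_1+25q_2+4q_3=(-65,24,-11,6)$.

The triangle of ones and zeros displays the proof. Two equal neighbors in a row say that two directions are conjugate, and two equal neighbors in a column say that two residuals are orthogonal. Steps (ii) and (iii) turn each row of ones into the next column of zeros. Steps (iv) and (i) turn that column into the next row of ones.
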